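# A Short Correctness Proof for Structural Adaptation of Bayes Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the distribution behind a data stream changes, the method of Nielsen and Nielsen relearns a Bayesian network around the affected variables and reuses the rest. Their main theorem says that, with correct change detection and independence tests, the result is a perfect map of the new distribution. We give a short proof, based on an explicit description of the largest separating set inside a Markov boundary. The description also settles a uniqueness question that they left open. The last step of the method, which their proof takes to be correct, needs a proviso. We supply one, and show by a four-variable example that the theorem is false for the step as printed.

**Keywords:** Bayesian networks, structural adaptation, Markov boundaries, d-separation.

## 1 Introduction

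The structure of a Bayesian network (BN) can be learned from conditional independence tests, usually by finding all adjacencies first and directing them afterwards (Spirtes, Glymour, and Scheines 2001). If the generating distribution changes only locally, most of this work need not be repeated. Nielsen and Nielsen (2006, 2008) proposed to learn a small graph fragment for each affected variable, copy the other fragments from the old network, and merge them all. Theorem 8 of their technical report (Nielsen and Nielsen n.d.; henceforth *the report*) states that this method is correct.[^1]

The proof in the report is the only one known to us. It proceeds through eight lemmas and eight corollaries, introduces a theory of "locally compelled" arcs, and relies on several case analyses of extremal active paths. Much of this effort goes into reasoning about *maximal separating sets* without knowing what they are. The report conjectures that these sets are unique (its Proposition 5).

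In this paper we compute them. The only maximal separating set of $Y$ from $X$ is what remains of the Markov boundary of $X$ after removing $Y$, the common children of $X$ and $Y$, and the descendants of those children. This set shows both that the tests find what they should and that the old fragments can be reused. The only other fact we need about separation is that conditioning on a parent of $X$ cannot destroy an independence of $X$. Each fact follows in a few lines from the moralisation criterion, which the report also uses. We use none of the report's results.

These ingredients have precedents. Margaritis and Thrun (2000) search for separating sets inside a Markov boundary, and Lemma 9 of the report justifies this by a moralisation argument with a different set, which need not be maximal. Pellet and Elisseeff (2008) separate two parents of a common child by leaving colliders and their descendants out of the conditioning set. Markov boundaries within ancestral subgraphs, which underlie our argument, appear in (Richardson 2003). The fact about parents is a special case of Lemma 2 of Claassen and Heskes (2011), who trace it to Spirtes, Meek, and Richardson (1999). Our contribution is to identify the maximal separating set and to derive the theorem directly from it.

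One correction is unavoidable. The report's proof takes it as known that the rules for directing the last undirected links create no cycle and no new v-structure. As printed, the rules can do so. We therefore add a proviso that gives them the property the report assumes, and prove the theorem with its original hypotheses and conclusion. Section 5 shows exactly what holds without the proviso.

[^1]: Our numbered references and remarks concern the report. We have not compared it with the text of the journal version.

## 2 Preliminaries

All graphs and distributions are over a finite set $\boldsymbol V$ of discrete variables. A graph may have arcs $X\to Y$ and links $X-Y$. We write $\mathrm{ch}_{\mathcal G}$, $\mathrm{adj}_{\mathcal G}$, $\mathrm{an}_{\mathcal G}$, and $\mathrm{de}_{\mathcal G}$ for children, neighbours, ancestors, and descendants in $\mathcal G$. Every node counts as its own ancestor and descendant. The set $\mathrm{mb}_{\mathcal G}(X)$ consists of the neighbours of $X$ and the other parents of its children. A *v-structure* $(X,W,Y)$ is a pair of arcs $X\to W\leftarrow Y$ with $X$ and $Y$ distinct and nonadjacent.

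Let $\mathcal G$ be an acyclic directed graph (DAG), let $X\neq Y$, and let $\boldsymbol Z\subseteq\boldsymbol V\setminus\{X,Y\}$. A path between $X$ and $Y$ is *active* given $\boldsymbol Z$ if each inner node at which two of its arcs converge has a descendant in $\boldsymbol Z$, and no other inner node is in $\boldsymbol Z$. If there is no such path, $\boldsymbol Z$ *d-separates* $X$ and $Y$, written $X\perp\!\!\!\perp_{\mathcal G}Y\mid\boldsymbol Z$.

For $\boldsymbol A\subseteq\boldsymbol V$, the *moral graph* $\mathcal G^m_{\boldsymbol A}$ is the undirected graph on $\boldsymbol A$ that joins two nodes if they are adjacent in $\mathcal G$ or have a common child in $\boldsymbol A$. The moralisation criterion is due to Lauritzen et al. (1990):

**Theorem 1.** *$X\perp\!\!\!\perp_{\mathcal G}Y\mid\boldsymbol Z$ iff $\boldsymbol Z$ meets every path between $X$ and $Y$ in $\mathcal G^m_{\boldsymbol A}$, where $\boldsymbol A=\mathrm{an}_{\mathcal G}(\{X,Y\}\cup\boldsymbol Z)$.*

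Two DAGs are *equivalent* if they have the same d-separations. Verma and Pearl (1991) characterised this relation:

**Theorem 2.** *Two DAGs are equivalent iff they have the same adjacencies and the same v-structures.*

A *consistent extension* of a partially directed graph is a DAG obtained by directing its links without creating a new v-structure.

A DAG $\mathcal G$ is a *perfect map* of a distribution $P$ if its d-separations are exactly the conditional independences of $P$, which we write with $\perp\!\!\!\perp_P$. Such a $P$ is called *DAG faithful*. The *Markov boundary* $\mathrm{mb}_P(X)$ is the minimal set given which $X$ is independent of all remaining variables. It equals $\mathrm{mb}_{\mathcal G}(X)$ for every perfect map $\mathcal G$ of $P$ (Pearl 1988).

## 3 The Adaptation Method

We describe the parts of Algorithms 1 to 6 of the report that affect the graph.[^2] The method holds a BN with DAG $\mathcal G$ and reads cases one at a time. After each case, a test ShiftInStream selects a set $\boldsymbol C$ of changed variables. If $\boldsymbol C\neq\varnothing$, the graph is rebuilt from the last $k$ cases, using a Markov boundary routine and an independence oracle.

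[^2]: The report's pseudocode departs from its text in two places, and we follow the text. Algorithm 6 inserts the pair $(Y,X)$ where $(X,Y)$ is meant. Algorithm 3 turns an inherited arc into a link within the new fragment, which makes no difference to Lemma 9 below.

### 3.1 Building Fragments

A *fragment* $\mathcal G_X$ is a graph whose arcs and links all touch $X$. One fragment is built for each variable in turn, first for those in $\boldsymbol C$ and then for the rest.

The fragment $\mathcal G_X$ starts with the connections to $X$ that occur in earlier fragments. We call these connections, and the neighbours and parents that they give $X$, *inherited*. Let $\boldsymbol N$ be the set of earlier variables whose fragments have no connection to $X$. One of two procedures now chooses a set of *candidates* and *marks* some nodes.

- **LearnFragment** is used if $X\in\boldsymbol C$. Let $\boldsymbol R$ consist of the inherited neighbours and the Markov boundary returned for $X$, and discard the nodes of $\boldsymbol N\cap\boldsymbol R$. For every $Y\in\boldsymbol R$ that is not an inherited neighbour, and every $\boldsymbol Z\subseteq\boldsymbol R\setminus\{Y\}$, ask whether $X$ and $Y$ are independent given $\boldsymbol Z$. If they are, discard $Y$ and mark each $W\in\boldsymbol R\setminus(\boldsymbol Z\cup\{Y\})$ such that $X$ and $Y$ are dependent given $\boldsymbol Z\cup\{W\}$, skipping discarded nodes and inherited parents. Discarding does not alter $\boldsymbol R$. The candidates are the nodes of $\boldsymbol R$ that are never discarded.

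- **ExtractFragment** is used if $X\notin\boldsymbol C$. The candidates are $\mathrm{adj}_{\mathcal G}(X)\setminus\boldsymbol N$, and the marked nodes are
$$\boldsymbol L_{\mathcal G}(X)\equiv\{U\in\mathrm{ch}_{\mathcal G}(X)\;:\;U\in\mathrm{de}_{\mathcal G}(W)\text{ for some v-structure }(X,W,Y)\text{ of }\mathcal G\}.$$

In both cases, each candidate $W$ other than an inherited parent is then joined to $X$, by the arc $X\to W$ if it is marked and by a link otherwise.

### 3.2 Merging and Directing

The *merged graph* $\mathcal G'$ is the union of the fragments, with arcs overriding links. The procedure Direct then directs the remaining links one at a time:

- **Rule 1.** Turn $X-Y$ into $X\to Y$ if there is an arc $Z\to X$ with $Z$ and $Y$ nonadjacent.
- **Rule 2.** Turn $X-Y$ into $X\to Y$ if a directed path leads from $X$ to $Y$.
- **Rule 3a.** Failing these, pick a random link with an end outside $\boldsymbol C$ and give it its direction in $\mathcal G$.
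- **Rule 3b.** Failing that too, give a random link a random direction.

Any directed cycles are finally removed by reversing arcs that have an end in $\boldsymbol C$.

The report's proof takes the outcome to be a consistent extension of $\mathcal G'$. To make this true, we include the following in Direct.

**Proviso.** *If no consistent extension of $\mathcal G'$ contains both the arcs directed so far and the arc proposed by Rule 3a or 3b, the opposite arc is used.*

The condition can be tested in polynomial time with the algorithm of Dor and Tarsi (1992).

## 4 Formal Correctness

The theorem rests on two definitions from the report, in which all distributions are DAG faithful.

**Definition 3.** *For $Y\neq X$, a* maximal separating set of $Y$ from $X$ *is a set that is maximal under inclusion among the $\boldsymbol Z\subseteq\mathrm{mb}_P(X)\setminus\{Y\}$ with $X\perp\!\!\!\perp_P Y\mid\boldsymbol Z$. We write $\boldsymbol S^X_P$ for the set of those $Y$ that have one. For $Y\in\boldsymbol S^X_P$, we write $\boldsymbol E^{Y|X}_P$ for the set of nodes of $\mathrm{mb}_P(X)$ that are missing from at least one maximal separating set of $Y$ from $X$.*

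**Definition 4.** *$P_1$ and $P_2$ are* similar *on $\boldsymbol I\subseteq\boldsymbol V$ if, for all $X\in\boldsymbol I$,*

1. *$\mathrm{mb}_{P_1}(X)=\mathrm{mb}_{P_2}(X)$,*
2. *$\boldsymbol S^X_{P_1}=\boldsymbol S^X_{P_2}$, and*
3. *$\boldsymbol E^{Y|X}_{P_1}\setminus\boldsymbol S^X_{P_1}=\boldsymbol E^{Y|X}_{P_2}\setminus\boldsymbol S^X_{P_2}$ for all $Y\in\boldsymbol S^X_{P_1}$.*

We can now state Theorem 8 of the report. It appears there once with $r>k$ and once with $r>2k$, and we take the weaker assumption.

**Theorem 5.** *Let $P_1$ and $P_2$ be DAG faithful and similar on $\boldsymbol I$. Let $\mathcal D$ be a block of cases from $P_1$ followed by a block from $P_2$, the shorter block having length $r$. Run the method of Section 3 on $\mathcal D$, starting from a BN with DAG $\mathcal G_1$, and let $\mathcal G_2$ be the final graph. Assume that*

1. *$\mathcal G_1$ is equivalent to a perfect map of $P_1$;*
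2. *$r>k$;*
3. *ShiftInStream selects $X$ iff $X\notin\boldsymbol I$ and the current case is the $k$th from $P_2$;*
4. *on cases from $P_2$ alone, the Markov boundary routine returns $\mathrm{mb}_{P_2}(X)$; and*
5. *the independence oracle is correct.*

*Then $\mathcal G_2$ is equivalent to a perfect map of $P_2$.*

The proof has three parts. We first translate similarity into graphical terms, then show that each fragment is right, and finally put the fragments together.

### 4.1 Similarity and Separation

For distinct nonadjacent nodes $X$ and $Y$ of a DAG $\mathcal G$, put
$$\boldsymbol F_{XY}\equiv\mathrm{de}_{\mathcal G}\big(\mathrm{ch}_{\mathcal G}(X)\cap\mathrm{ch}_{\mathcal G}(Y)\big),\qquad \boldsymbol M_{XY}\equiv\mathrm{mb}_{\mathcal G}(X)\setminus\big(\boldsymbol F_{XY}\cup\{Y\}\big).$$

**Lemma 6.** *$\boldsymbol M_{XY}$ d-separates $X$ and $Y$, and no set that meets $\boldsymbol F_{XY}$ does.*

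*Proof.* A set that contains a descendant of a common child $W$ makes the path $X\to W\leftarrow Y$ active. This proves the second claim.

The set $\boldsymbol F_{XY}$ is closed under taking descendants. It is disjoint from $\boldsymbol M_{XY}$ and, by acyclicity, from $\{X,Y\}$. Hence it is disjoint from $\boldsymbol A\equiv\mathrm{an}_{\mathcal G}(\{X,Y\}\cup\boldsymbol M_{XY})$. Every neighbour of $X$ in $\mathcal G^m_{\boldsymbol A}$ therefore lies in $\mathrm{mb}_{\mathcal G}(X)\setminus\boldsymbol F_{XY}$. Moreover, $Y$ is not such a neighbour, because $X$ and $Y$ are nonadjacent and have no common child in $\boldsymbol A$. So all neighbours of $X$ in $\mathcal G^m_{\boldsymbol A}$ lie in $\boldsymbol M_{XY}$, and Theorem 1 gives the first claim. $\square$

It follows that similarity preserves everything that ExtractFragment reads from the old graph:

**Corollary 7.** *Let $\mathcal G_1$ and $\mathcal H$ be perfect maps of two distributions that are similar on $\boldsymbol I$. Then $\mathrm{adj}_{\mathcal G_1}(X)=\mathrm{adj}_{\mathcal H}(X)$ and $\boldsymbol L_{\mathcal G_1}(X)=\boldsymbol L_{\mathcal H}(X)$ for all $X\in\boldsymbol I$.*

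*Proof.* Let $\mathcal G$ be a perfect map of any distribution $P$. Adjacent nodes are never d-separated. If $Y\neq X$ is not adjacent to $X$, then Lemma 6 shows that $\boldsymbol M_{XY}$ is a separating subset of $\mathrm{mb}_P(X)\setminus\{Y\}$ that contains every other one. It is thus the unique maximal separating set of $Y$ from $X$. Consequently
$$\boldsymbol S^X_P=\boldsymbol V\setminus(\mathrm{adj}_{\mathcal G}(X)\cup\{X\}),\tag{1}$$
and $\boldsymbol E^{Y|X}_P=\mathrm{mb}_P(X)\setminus\boldsymbol M_{XY}$. As $\boldsymbol F_{XY}$ contains no parent of $X$, we get
$$\boldsymbol E^{Y|X}_P\setminus\boldsymbol S^X_P=\mathrm{adj}_{\mathcal G}(X)\cap\boldsymbol F_{XY}=\mathrm{ch}_{\mathcal G}(X)\cap\boldsymbol F_{XY}.$$
Taking the union over $Y$ gives
$$\boldsymbol L_{\mathcal G}(X)=\bigcup_{Y\in\boldsymbol S^X_P}\big(\boldsymbol E^{Y|X}_P\setminus\boldsymbol S^X_P\big).\tag{2}$$
By (1) and (2), both $\mathrm{adj}_{\mathcal G}(X)$ and $\boldsymbol L_{\mathcal G}(X)$ are determined by sets on which similar distributions agree. $\square$

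The uniqueness obtained in this proof is the report's conjectured Proposition 5.

### 4.2 Soundness and Completeness

The arcs that LearnFragment directs are justified by the following known fact.

**Lemma 8.** *If $X\perp\!\!\!\perp_{\mathcal G}Y\mid\boldsymbol Z$ and $W$ is a parent of $X$, then $X\perp\!\!\!\perp_{\mathcal G}Y\mid\boldsymbol Z\cup\{W\}$.*

*Proof.* Since $W$ is an ancestor of $X$, Theorem 1 uses the same moral graph for both statements. A path that meets $\boldsymbol Z$ also meets $\boldsymbol Z\cup\{W\}$. $\square$

From here on we make the assumptions of Theorem 5 and fix a perfect map $\mathcal H$ of $P_2$. By Assumption 1, $\mathcal G_1$ is a perfect map of $P_1$. By Assumptions 2 and 3, the graph is never rebuilt if $\boldsymbol I=\boldsymbol V$. Otherwise it is rebuilt exactly once, with $\boldsymbol C=\boldsymbol V\setminus\boldsymbol I$ and with cases from $P_2$ alone.

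**Lemma 9.** *Every fragment $\mathcal G_X$ that is built has the following properties:*

- *(a) $X$ has the same neighbours in $\mathcal G_X$ as in $\mathcal H$;*
- *(b) every arc of $\mathcal G_X$ is an arc of $\mathcal H$; and*
- *(c) $\mathcal G_X$ contains $X\to W$ for every v-structure $(X,W,Y)$ of $\mathcal H$.*

*Proof.* We use induction on the order in which the fragments are built. By (a) and (b) for the earlier fragments, inherited neighbours are neighbours in $\mathcal H$, inherited arcs are arcs of $\mathcal H$, and $\boldsymbol N$ is disjoint from $\mathrm{adj}_{\mathcal H}(X)$. It therefore suffices to show that

- (a′) the set of candidates is $\mathrm{adj}_{\mathcal H}(X)$;
- (b′) every marked candidate is a child of $X$ in $\mathcal H$; and
- (c′) $W$ is marked for every v-structure $(X,W,Y)$ of $\mathcal H$.

If $X\in\boldsymbol I$, the fragment is extracted. By Corollary 7, the candidates are $\mathrm{adj}_{\mathcal H}(X)$ and the marked nodes are $\boldsymbol L_{\mathcal H}(X)$. All three claims follow.

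If $X\notin\boldsymbol I$, the fragment is learned. By Assumptions 4 and 5, $\boldsymbol R=\mathrm{mb}_{\mathcal H}(X)$ and the oracle reports d-separation in $\mathcal H$. We apply Lemmas 6 and 8 to $\mathcal H$.

No neighbour of $X$ is ever discarded. Every other $Y\in\boldsymbol R$ is discarded, at the latest when $\boldsymbol Z=\boldsymbol M_{XY}$ is tried. This gives (a′). By Lemma 8 no parent of $X$ is marked, which gives (b′).

For (c′), note that $Y$ is a non-neighbour in $\boldsymbol R$, so $\boldsymbol Z=\boldsymbol M_{XY}$ is tried and separates $X$ and $Y$. The node $W$ lies in $\boldsymbol R\cap\boldsymbol F_{XY}$, so it is outside $\boldsymbol Z$, and $\boldsymbol Z\cup\{W\}$ does not separate $X$ and $Y$. As a child of $X$, it is neither discarded nor an inherited parent. Hence it is marked. $\square$

### 4.3 Correctness Proof

*Proof of Theorem 5.* Suppose first that $\boldsymbol I=\boldsymbol V$, so that $\mathcal G_2=\mathcal G_1$. By Corollary 7, $\mathcal G_1$ and $\mathcal H$ have the same adjacencies and the same sets $\boldsymbol L(X)$. A v-structure $(X,W,Y)$ of either graph has $W\in\boldsymbol L(X)\cap\boldsymbol L(Y)$, so it is a v-structure of the other. By Theorem 2 the graphs are equivalent.

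Now suppose that $\boldsymbol I\neq\boldsymbol V$. By Lemma 9, the merged graph $\mathcal G'$ has the adjacencies of $\mathcal H$, has only arcs of $\mathcal H$, and has both arcs of every v-structure of $\mathcal H$. So $\mathcal H$ is a consistent extension of $\mathcal G'$, and by Theorem 2 every consistent extension of $\mathcal G'$ is equivalent to $\mathcal H$.

It remains to see that Direct returns one. We claim that, at each step, some consistent extension $\mathcal K$ of $\mathcal G'$ contains all arcs directed so far. Initially we may take $\mathcal K=\mathcal H$. An arc added by Rule 1 or 2 lies in $\mathcal K$, since its reverse would give $\mathcal K$ a new v-structure or a cycle. Under Rule 3a or 3b, either some such extension contains the proposed arc, or $\mathcal K$ contains the opposite arc and the proviso selects it. This proves the claim. When no links remain, the graph equals $\mathcal K$ and has no cycles to remove, so $\mathcal G_2=\mathcal K$. $\square$

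## 5 The Need for the Proviso

The proviso was used only in the last paragraph of the proof. Since $\mathcal H$ was an arbitrary perfect map, the paragraph before it shows that *the consistent extensions of $\mathcal G'$ are exactly the perfect maps of $P_2$*. So however Direct is implemented, the rebuilt graph is correct iff Direct returns a consistent extension. The printed rules alone do not guarantee this.

**Example 1 (A Wrong Choice):** Let $\boldsymbol V=\{X,W,Y_1,Y_2\}$. Let $\mathcal G_1$ be a complete DAG that contains $W\to X$, and let $\mathcal H$ have the arcs
$$X\to Y_1,\quad X\to Y_2,\quad X\to W,\quad Y_1\to W,\quad Y_2\to W.$$
Every DAG is a perfect map of some discrete distribution (Meek 1995b), so we may choose $P_1$ and $P_2$ with perfect maps $\mathcal G_1$ and $\mathcal H$. In both graphs, $X$ and $W$ are adjacent to all other nodes. Hence $P_1$ and $P_2$ are similar on $\boldsymbol I=\{X,W\}$.

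Under Assumptions 1 to 5, the merged graph consists of $Y_1\to W\leftarrow Y_2$ and three links at $X$. Neither Rule 1 nor Rule 2 applies. Without the proviso, Rule 3a may pick $X-W$ and direct it as $W\to X$. This arc has no end in $\boldsymbol C=\{Y_1,Y_2\}$, so cycle removal never reverses it.

No DAG equivalent to $\mathcal H$ contains $W\to X$. Such a DAG would also contain $Y_1\to W\leftarrow Y_2$, so acyclicity would force the v-structure $Y_1\to X\leftarrow Y_2$, which $\mathcal H$ lacks. The printed method therefore fails with positive probability.

This configuration is the one handled by the third orientation rule of Meek (1995a). Applying all four of his rules exhaustively before each use of Rule 3a or 3b is an alternative to the proviso. By his Theorems 2 and 4, those rules are sound, and each link they leave can be directed either way in a consistent extension.

## Conclusion

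The correctness of the adaptation method comes down to one set, $\boldsymbol M_{XY}$. Because it separates $X$ from $Y$, the learning step finds all adjacencies and v-structures. Because it is the largest separating set in the Markov boundary, similarity preserves the neighbours and arcs that the extraction step copies. The proof never has to show that learning and extraction would direct the same arcs. It also makes no use of the first condition in Definition 4, or of the order in which the fragments are built.

## References

Claassen, T. and T. Heskes (2011). A logical characterization of constraint-based causal discovery. In *Proceedings of the Twenty-Seventh Conference on Uncertainty in Artificial Intelligence*. arXiv:1202.3711.

Dor, D. and M. Tarsi (1992). A simple algorithm to construct a consistent extension of a partially oriented graph. Technical Report R-185, Cognitive Systems Laboratory, UCLA.

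Lauritzen, S. L., A. P. Dawid, B. N. Larsen, and H.-G. Leimer (1990). Independence properties of directed Markov fields. *Networks 20*(5), 491–505.

Margaritis, D. and S. Thrun (2000). Bayesian network induction via local neighborhoods. In *Advances in Neural Information Processing Systems 12*, pp. 505–511.

Meek, C. (1995a). Causal inference and causal explanation with background knowledge. In *Proceedings of the Eleventh Conference on Uncertainty in Artificial Intelligence*, pp. 403–410. arXiv:1302.4972.

Meek, C. (1995b). Strong completeness and faithfulness in Bayesian networks. In *Proceedings of the Eleventh Conference on Uncertainty in Artificial Intelligence*, pp. 411–418.

Nielsen, S. H. and T. D. Nielsen (n.d.). Adapting Bayes network structures to non-stationary domains. Technical report.

Nielsen, S. H. and T. D. Nielsen (2006). Adapting Bayes network structures to non-stationary domains. In *Proceedings of the Third European Workshop on Probabilistic Graphical Models*, pp. 223–230.

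Nielsen, S. H. and T. D. Nielsen (2008). Adapting Bayes network structures to non-stationary domains. *International Journal of Approximate Reasoning 49*(2), 379–397.

Pearl, J. (1988). *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann.

Pellet, J.-P. and A. Elisseeff (2008). Using Markov blankets for causal structure learning. *Journal of Machine Learning Research 9*, 1295–1342.

Richardson, T. (2003). Markov properties for acyclic directed mixed graphs. *Scandinavian Journal of Statistics 30*(1), 145–157.

Spirtes, P., C. Glymour, and R. Scheines (2001). *Causation, Prediction, and Search* (2nd ed.). MIT Press.

Spirtes, P., C. Meek, and T. Richardson (1999). An algorithm for causal inference in the presence of latent variables and selection bias. In *Computation, Causation, and Discovery*, pp. 211–252. AAAI Press.

Verma, T. and J. Pearl (1991). Equivalence and synthesis of causal models. In *Proceedings of the Sixth Conference on Uncertainty in Artificial Intelligence*, pp. 220–227.
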